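# Instance-wise Rates in Stochastic Online Convex Optimization: Which Curvature of the Feasible Set Is Needed

Claude

*Autonomous unpublished manuscript*

## Abstract

Tsuchiya and Ito proved that stochastic online convex optimization over a $q$-uniformly convex set has regret $\tilde O(T^{\alpha_q})$, with $\alpha_q=\frac{q-2}{2(q-1)}$, at every instance whose mean gradient at the optimum is nonzero. We determine, for every convex body, how far such an instance-wise exponent can be lowered. For $q>2$, regret $O(T^{\alpha_q})$ is attainable at all instances if and only if the normal bundle of the body is a countable union of pieces that are each curved of order $q$. For $q=2$ this condition gives $O(\ln T)$. As a result, the optimal instance-wise rate on every $\ell_p$-ball, $1<p<\infty$, is logarithmic. In contrast, we construct a semialgebraic $4$-uniformly convex body in $\mathbb R^4$ whose optimal rate is $T^{1/3}$, although linear and smooth losses on it admit logarithmic regret. Neither $4$ can be lowered: a strictly convex semialgebraic body has logarithmic rate if its dimension is below $4$, or if it is $q$-uniformly convex for some $q<4$.

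## 1 Introduction

In stochastic online convex optimization (OCO), a learner picks points $x_1,\dots,x_T$ in a convex body $K\subset\mathbb R^d$ and observes the gradients $\nabla f_t(x_t)$ of i.i.d. convex losses. Its regret $\mathsf R_T$ is measured against a minimizer $x_\star$ of the mean loss $f^\circ$. Gradient descent guarantees $O(\sqrt T)$ [20], and curvature of $K$ allows faster rates. This was established for linear losses in [11, 14].

Tsuchiya and Ito [17] treat convex losses with $\nabla f^\circ(x_\star)\ne0$. They obtain $O(\ln T)$ when $K$ is sphere-enclosed at $x_\star$. On $q$-uniformly convex sets, such as the $\ell_q$-ball, they obtain
$$\mathsf R_T=O\big(T^{\alpha_q}(\ln T)^{1-\alpha_q}\big),\qquad \alpha_q=\frac{q-2}{2(q-1)} .$$
They point to a lower bound of Bhaskara et al. [4] with the same exponent.

That lower bound chooses the comparator after seeing the losses. The usual minimax argument (Remark 1) instead changes the distribution with $T$. Neither shows that a *fixed* distribution forces $\mathsf R_T$ to grow polynomially. Such growth is known for one particular algorithm, lazy gradient descent, at a flat boundary point [1]. We ask on which bodies it is forced for all algorithms.

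**Table 1.** Regret at a fixed instance, for $d\ge2$. "Optimal" means that the rate is attainable and no rate of smaller order is. Tame sets include all semialgebraic sets.

| Reference | Feasible set | Losses | Rate |
|---|---|---|---|
| [17, Thm 15] | $q$-uniformly convex | convex | $T^{\alpha_q}(\ln T)^{1-\alpha_q}$ |
| Cor 7, Thm 11 | any convex body | convex | $T^{\alpha_q}$ iff countably $q$-curved ($q>2$) |
| Thms 8, 11 | a semialgebraic $q$-uniformly convex body in $\mathbb R^q$, $q=4,6,\dots$ | convex | $T^{\alpha_q}$, optimal |
| Thms 8, 11 | a planar $q$-uniformly convex body, any $q>2$ | convex | $T^{\alpha_q}$, optimal |
| Prop 9, Thm 12 | $\ell_p$ and Schatten balls, $1<p<\infty$ | convex | $\ln T$, optimal |
| Prop 9, Thm 12 | tame, strictly convex, $d<4$ or $q<4$ | convex | $\ln T$, optimal |
| Thm 13 | tame, strictly convex | linear or smooth | $\ln T$ |

**Contributions of this paper.** We introduce countably $q$-curved sets (Definition 4) and prove the following characterization.

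**Theorem 1** (informal version of Corollary 7 and Theorem 11). *Let $K$ be any convex body and $q>2$. Some algorithm has $\mathsf R_T=O(T^{\alpha_q})$ at every instance if and only if $K$ is countably $q$-curved.*

As $q$ varies, this covers every exponent in $(0,1/2)$, with no logarithmic gap. Roughly, a learner can guess a piece of the boundary containing $x_\star$ and test the guess cheaply. Flatness is costly only if it persists within a piece, however the boundary is divided.

**Theorem 2** (informal version of Theorems 8, 12 and 13). *On $\ell_p$-balls, the polynomial rate of [17] can be replaced by $\ln T$ at every instance. On a certain semialgebraic $4$-uniformly convex body in $\mathbb R^4$, the optimal rate is $T^{1/3}$. Linear losses on that body admit regret $O(\ln T)$.*

The hard losses on this body are linear losses plus one fixed, known, arbitrarily small $C^1$ convex function. So the passage from linear to convex losses, which costs nothing in the bounds of [17], can change the instance-wise rate from logarithmic to polynomial.

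## 2 Preliminaries

The norm $\|\cdot\|$ is Euclidean. The body $K$ is compact and convex, with nonempty interior and diameter $D$. We write $B_h(y,x)=h(y)-h(x)-\langle\nabla h(x),y-x\rangle$. Put $r_q(T)=T^{\alpha_q}$ for $q>2$ and $r_2(T)=\ln T$.

### 2.1 Stochastic environments and attainable rates

An *instance* is a distribution over differentiable convex functions $f:\mathbb R^d\to\mathbb R$ with $\|\nabla f\|\le G$ on $K$. We require that the mean $f^\circ$ is finite and that $\nabla f^\circ(x_\star)\neq0$ at a minimizer $x_\star$ over $K$. Then $f^\circ$ is $C^1$ and $\nabla f^\circ=\mathbb E\nabla f$.

The learner knows $K$, $G$ and $T\ge2$, and observes $g_t=\nabla f_t(x_t)$. As in [17],
$$\mathsf R_T=\mathbb E\sum_{t=1}^T\Delta(x_t),\qquad \Delta(x)=f^\circ(x)-\min_K f^\circ .$$

**Definition 3.** A positive function $r$ is an *attainable rate* on $K$ if a single algorithm, possibly randomized, satisfies $\sup_T\mathsf R_T/r(T)<\infty$ at every instance.

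### 2.2 Countably curved sets

The inward normal bundle of $K$ is the compact set
$$\mathcal N=\{(x,n): x\in K,\ \|n\|=1,\ \langle n,y-x\rangle\ge0\ \text{for all } y\in K\}.$$
For $\theta=(x,n)$ and $\theta'=(x',n')$ in $\mathcal N$, let
$$J(\theta,\theta')=\langle n,x'-x\rangle+\langle n',x-x'\rangle .$$
Both terms are nonnegative.

**Definition 4.** A subset of $\mathcal N$ is *$q$-curved* if there is $\kappa>0$ such that $J(\theta,\theta')\ge\kappa\|x-x'\|^q$ for all its elements $\theta,\theta'$. The body $K$ is *countably $q$-curved* if $\mathcal N$ is a countable union of $q$-curved sets.

Subsets and closures of $q$-curved sets are $q$-curved.

The body $K$ is *$q$-uniformly convex* if, for some $\kappa>0$, it contains the ball of radius $\kappa s(1-s)\|x-y\|^q$ around $sx+(1-s)y$ for all $x,y\in K$ and $s\in[0,1]$. The choice of norm affects only $\kappa$. Taking $s=1/2$ gives
$$\langle n,y-x\rangle\ge\tfrac{\kappa}{2}\|y-x\|^q\qquad\text{for } (x,n)\in\mathcal N,\ y\in K. \tag{1}$$
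In this case $\mathcal N$ is a single $q$-curved set.

Dividing $\mathcal N$ can lower the exponent. On the $\ell_p$-ball, fix the sign pattern of $x$ in $\{-1,0,1\}^d$ and a lower bound $1/m$ on the absolute values of its nonzero coordinates. The function $\sum_i|x_i|^p$ is strongly convex on this part of the ball, so the corresponding piece is $2$-curved.

### 2.3 Tame sets

We call $K$ *tame* if it is definable in an o-minimal expansion of the real field. Semialgebraic bodies are tame. So are all $\ell_p$ and Schatten balls, by [19]. We use the following facts [18].

- Sets and maps defined from $K$ by first-order formulas are tame.
- For every $k$, a tame set is a finite disjoint union of tame embedded $C^k$ manifolds, called cells. They can be chosen so that a given tame map is $C^k$ on each.
- A tame subset of a cell with empty relative interior has smaller dimension than the cell. A tame set of dimension zero is finite.

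Let $X(\mu)$ be the least-norm minimizer of $\langle\mu,\cdot\rangle$ over $K$. For tame $K$, the first two facts imply that
$$\mathbb R^d\text{ is a countable union of compact sets on each of which }X\text{ is Lipschitz.} \tag{2}$$

## 3 Regret lower bounds

Fix $\sigma\in(0,G/12]$. Let $\xi_t$ be i.i.d. centered vectors with $\|\xi_t\|\le\sigma$, whose density has a Lipschitz square root on $\mathbb R^d$. All our hard losses have the form
$$f_t(x)=h(x)+\langle a+\xi_t,x\rangle . \tag{3}$$
We let the learner know $h$ and observe $a+\xi_t$. The lower bounds therefore hold even with full information.

The Hellinger distance between the laws of $a^++\xi_t$ and $a^-+\xi_t$ is at most $\Lambda\|a^+-a^-\|$, for a constant $\Lambda$. So the total variation distance after $t-1$ rounds is at most $\Lambda\sqrt{t-1}\,\|a^+-a^-\|$. Whenever this quantity is at most $1/2$, Le Cam's two-point inequality gives
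$$\mathbb E^+\Delta^+(x_t)+\mathbb E^-\Delta^-(x_t)\ge\tfrac12\min_K(\Delta^++\Delta^-). \tag{4}$$

### 3.1 Lower bound for arbitrary feasible sets

Fix a rate $r$ and an integer $M\geq 2$. Consider $\theta^\pm=(x^\pm,n^\pm)\in\mathcal N$, and put $\delta=\|x^+-x^-\|$. We call this pair *$M$-flat at horizon $T$* if
$$T\ge M,\qquad J(\theta^+,\theta^-)\le\delta/\sqrt T,\qquad \delta\sqrt T\ge M\,r(T).$$

**Theorem 5.** *Let $P\subseteq\mathcal N$ be nonempty and closed. Suppose that, for every $M$, every nonempty relatively open subset of $P$ contains a pair that is $M$-flat at some horizon. Then there is a $C^1$ convex function $h$, with $\|\nabla h\|\le\sigma$ on $K$, such that every algorithm satisfies*
$$\limsup_{T\to\infty}\ \mathsf R_T/r(T)=\infty$$
*at some instance of the form (3).*

Small $J$ means that $n^+-n^-$ has a small component along the chord $x^+-x^-$. Its other components can be large, and with linear losses they reveal which instance is present. The function $h$ will cancel them.

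Let $L=G/2$. Let $\mathcal H$ be the space of $C^1$ convex functions on $\mathbb R^d$, with locally uniform convergence of values and gradients. It is completely metrizable. For $h\in\mathcal H$ and $\theta=(x,n)\in\mathcal N$, put
$$a_{h,\theta}=Ln-\nabla h(x).$$
With this choice of $a$, the mean loss in (3) has gradient $Ln$ at $x$. Thus $x$ is optimal, and
$$\Delta(y)=B_h(y,x)+L\langle n,y-x\rangle\ge B_h(y,x)\qquad(y\in K). \tag{5}$$
We say that $h$ *hides* the pair $\theta^\pm$ at horizon $T$ if, with $\varepsilon=L/\sqrt T$,
$$\|a_{h,\theta^+}-a_{h,\theta^-}\|<5\varepsilon,\qquad \min_{y\in K}\big(B_h(y,x^+)+B_h(y,x^-)\big)>\varepsilon\delta/3 . \tag{6}$$

**Lemma 6.** *Under the hypothesis of Theorem 5, fix $M$ and a nonempty relatively open $U\subseteq P$. The functions that hide some $M$-flat pair of $U$, at its horizon, form an open dense subset of $\mathcal H$.*

*Proof.* The inequalities in (6) are strict, so the set is open.

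For density, fix $h\in\mathcal H$ and $\theta_0=(x_0,n_0)\in U$, and let $a_0=a_{h,\theta_0}$. The hypothesis gives a sequence of $M$-flat pairs in $U$ with $\theta^\pm\to\theta_0$ and $T\to\infty$. For each pair we construct a function $\tilde h$ that hides it, in such a way that $\tilde h\to h$ along the sequence.

*Prescribing two gradients.* Put
$$u=(x^+-x^-)/\delta,\qquad v^\pm=Ln^\pm\pm\varepsilon u,\qquad w=v^+-v^- .$$
By flatness,
$$\langle w,x^+-x^-\rangle=2\varepsilon\delta-LJ(\theta^+,\theta^-)\ge\varepsilon\delta>0 .$$
So there is a $C^1$ convex $\chi:\mathbb R\to\mathbb R$ with $0\le\chi'\le1$, $\chi'(\langle w,x^-\rangle)=0$ and $\chi'(\langle w,x^+\rangle)=1$. Let
$$\phi(y)=\langle v^--a_0,y\rangle+\chi(\langle w,y\rangle)+\text{const},$$
with the constant chosen so that $\phi(x_0)=h(x_0)$. Then $\nabla\phi(x^\pm)=v^\pm-a_0$.

All gradients of $\phi$ lie in the segment $[v^-,v^+]-a_0$, which shrinks to the point $\nabla h(x_0)$. Hence $\phi$ converges locally uniformly to the tangent plane of $h$ at $x_0$.

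*Gluing to $h$.* Let $\omega_\tau(s)=|s|$ for $|s|\ge\tau$, and $\omega_\tau(s)=(s^2+\tau^2)/(2\tau)$ otherwise. The function
$$m_\tau(b,b')=\tfrac12\big(b+b'+\omega_\tau(b-b')\big)$$
is $C^1$, convex, and nondecreasing in each argument. It is within $\tau$ of $\max\{b,b'\}$, and equals it when $|b-b'|\ge\tau$.

Take $\tau=\varepsilon+\max_\pm|h(x^\pm)-\phi(x^\pm)|$, which tends to zero. Define
$$\tilde h=m_\tau(h,\phi+2\tau)+\psi,\qquad \psi(y)=\varepsilon\,\omega_{\delta/2}\Big(\Big\|y-\frac{x^++x^-}2\Big\|\Big).$$
Both summands are $C^1$ and convex. The tangent plane lies below $h$, and $\psi\to0$, so $\tilde h\to h$ pointwise. For differentiable convex functions with a differentiable limit, this implies convergence in $\mathcal H$ [16, Theorems 10.8 and 25.7].

*Checking (6).* Near $x^\pm$, the first summand of $\tilde h$ equals $\phi+2\tau$. Also $\nabla\psi(x^\pm)=\pm\varepsilon u$. Therefore $a_{\tilde h,\theta^\pm}=a_0\mp2\varepsilon u$, and these two vectors are at distance $4\varepsilon$.

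Since $\psi(x^\pm)=\varepsilon\delta/2$, we have
$$B_\psi(y,x^+)+B_\psi(y,x^-)=2\psi(y)\ge\varepsilon\delta/2 .$$
The second inequality in (6) follows from $B_{\tilde h}\ge B_\psi$. ∎

*Proof of Theorem 5.* Apply Lemma 6 to all $M$ and all $U$ in a countable base of $P$. By Baire's theorem, the resulting sets have dense intersection. Choose $h$ in this intersection with $\|\nabla h\|<\sigma$ on $K$.

For $\theta=(x,n)\in P$, consider (3) with $a=a_{h,\theta}$. All its gradients on $K$ are within $3\sigma$ of $Ln$, so it is an instance.

Fix an algorithm, and let $\mathsf R_T(\theta)$ be its regret at this instance. This is continuous in $\theta$, because the observations vary continuously in total variation and $\Delta$ varies continuously in the uniform norm on $K$. Thus the sets
$$P_m=\{\theta\in P:\mathsf R_T(\theta)\le m\,r(T)\text{ for all }T\ge2\}$$
are closed.

Consider an $M$-flat pair hidden by $h$ at horizon $T$. Inequality (4) applies in at least $c_0T$ rounds, where $c_0=\min\{1,(10\Lambda L)^{-2}\}$. By (5) and (6),
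$$\max_\pm\mathsf R_T(\theta^\pm)\ge\frac{c_0T\varepsilon\delta}{12}\ge\frac{c_0L}{12}\,M\,r(T).$$
Every nonempty relatively open subset of $P$ contains such pairs for all $M$. So each $P_m$ has empty interior in $P$. By Baire's theorem again, some $\theta\in P$ lies in no $P_m$. ∎

To apply the theorem, suppose that $q>2$, $\delta>0$ and $J(\theta^+,\theta^-)\le\kappa\delta^q$. If $T=\lfloor\kappa^{-2}\delta^{-2(q-1)}\rfloor$ is positive, then
$$J(\theta^+,\theta^-)\le\delta/\sqrt T,\qquad \delta\sqrt T\ge(2\kappa^2)^{-\frac1{2(q-1)}}\,T^{\alpha_q}. \tag{7}$$

**Corollary 7.** *Let $q>2$. If $K$ is not countably $q$-curved, then $T^{\alpha_q}$ is not attainable on $K$.*

*Proof.* Let $W$ be the union of all relatively open subsets of $\mathcal N$ that are countable unions of $q$-curved sets. By second countability, $W$ is itself such a countable union. So $P=\mathcal N\setminus W$ is nonempty and closed.

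Let $U\subseteq\mathcal N$ be relatively open and meet $P$. Then $U\cap P$ is not $q$-curved, since otherwise $U\subseteq W$. Thus for every $\kappa>0$ it contains a pair with $J<\kappa\delta^q$. Since $0<\delta\le D$, the horizon in (7) tends to infinity as $\kappa\to0$. For small $\kappa$, the pair is therefore $M$-flat for $r(T)=T^{\alpha_q}$, and Theorem 5 applies. ∎

### 3.2 Uniformly convex sets with polynomial regret

**Theorem 8.** *There are $q$-uniformly convex bodies on which no rate $o(T^{\alpha_q})$ is attainable:*

*(i) a semialgebraic body in $\mathbb R^q$, for every even $q\ge4$;*

*(ii) a body in $\mathbb R^2$, for every real $q>2$.*

*Proof.* Let $S\subseteq[0,1]$ be nonempty and compact, with no isolated points. Suppose we have a map $\gamma:S\to\mathbb R^d$ and affine functions $\ell_s$, continuous in $s$, with $\|\nabla\ell_s\|\ge1$. Suppose also that, for some $C\ge1$ and all $s,u\in S$,
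$$|u-s|\le\|\gamma(u)-\gamma(s)\|\le C|u-s|,\qquad C^{-1}|u-s|^q\le\ell_s(\gamma(u))\le|u-s|^q. \tag{8}$$
Define
$$K=\{\varphi\le0\},\qquad \varphi(x)=\max_{s\in S}\big(C^{-q-1}\|x-\gamma(s)\|^q-\ell_s(x)\big).$$
This set is compact and convex, and it contains $\gamma(S)$ by (8).

The function $\|\cdot\|^q$ is uniformly convex of power $q$. Hence, for some $c>0$,
$$\varphi(\lambda x+(1-\lambda)y)\le-c\lambda(1-\lambda)\|x-y\|^q\qquad(x,y\in K,\ \lambda\in[0,1]).$$
Since $\varphi$ is Lipschitz on bounded sets, $K$ is a $q$-uniformly convex body.

We have $\ell_s\ge0$ on $K$ and $\ell_s(\gamma(s))=0$. So $\theta_s=(\gamma(s),\nabla\ell_s/\|\nabla\ell_s\|)$ belongs to $\mathcal N$, and (8) gives
$$J(\theta_s,\theta_u)\le2\|\gamma(s)-\gamma(u)\|^q .$$
Let $P=\{\theta_s:s\in S\}$. Each nonempty relatively open subset of $P$ contains pairs with arbitrarily small $\delta>0$. By (7) with $\kappa=2$, Theorem 5 applies to every $r=o(T^{\alpha_q})$.

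It remains to supply $\gamma$ and $\ell_s$.

(i) Take $S=[0,1]$ and the moment curve $\gamma(s)=(s,s^2,\dots,s^q)$. Let
$$\ell_s(x)=s^q+\sum_{i=1}^q\binom qi(-s)^{q-i}x_i .$$
Then $\ell_s(\gamma(u))=(u-s)^q$, and (8) holds with $C=q^2$. The body $K$ is semialgebraic by the Tarski–Seidenberg theorem.

(ii) Let $S$ be the middle-thirds Cantor set, and let $w''(v)=\operatorname{dist}(v,S)^{q-2}$ on $[0,1]$. Take $\gamma(s)=(s,w(s))$ and $\ell_s(x)=x_2-w(s)-w'(s)(x_1-s)$. Then
$$\ell_s(\gamma(u))=\int_s^u(u-v)w''(v)\,dv\le|u-s|^q .$$
Between $s$ and $u$ there is a gap of $S$ of length at least $|u-s|/3$. On its middle half, $|u-v|\ge\operatorname{dist}(v,S)\ge|u-s|/12$. This gives the lower bound in (8). ∎

### 3.3 Logarithmic lower bound

The next bound follows from a classical argument, given in Appendix B.

**Proposition 9.** *If $d\ge2$, then no rate $o(\ln T)$ is attainable on any convex body, even for quadratic losses.*

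## 4 Regret upper bounds

We first analyze gradient descent when the correct piece of $\mathcal N$ is known. We then show how to find that piece.

### 4.1 Gradient descent on one piece

The analysis in [17] bounds the regret below by $\langle\nabla f^\circ(x_\star),x_t-x_\star\rangle$, which corresponds to one of the two terms in $J$. To match Corollary 7 we must also use the other term. We do so by adding an antisymmetric correction to the projection step.

A *model* consists of:

- a nonempty compact set $\Theta\subset K\times\mathbb R^d$ of pairs $\theta=(x,\mu)$;
- a continuous map $z:\Theta\to\mathbb R^d$;
- a continuous function $A$ on $\Theta^2$ with $A(\theta',\theta)=-A(\theta,\theta')$;
- a constant $c>0$.

For a probability measure $\pi$ on $\Theta$, write $x(\pi)$, $z(\pi)$ and $A(\pi,\theta)$ for the averages under $\pi$. Fix $q\ge2$ and write $\alpha=\alpha_q$.

The model *fits at* $\theta_\star=(x_\star,\mu_\star)\in\Theta$ if $x_\star$ is optimal and, for all $\pi$,
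$$\langle\nabla f^\circ(x(\pi)),z(\pi)-z(\theta_\star)\rangle+A(\pi,\theta_\star)\ge\tfrac12\Delta(x(\pi))+c\,e(\pi)^q, \tag{9}$$
where $e(\pi)=\max\{\|z(\pi)-z(\theta_\star)\|,\ \|x(\pi)-x_\star\|\}$.

**Base algorithm.** Start from $y_1\in z(\Theta)$, and let $\eta_t=4t^{\alpha-1}/c$. At step $t$, choose $\pi_t$ such that, with $z_t=z(\pi_t)$,
$$\langle y_t-z_t,z(\theta)-z_t\rangle+\eta_tA(\pi_t,\theta)\le0\qquad\text{for all }\theta\in\Theta. \tag{10}$$
Play $x_t=x(\pi_t)\in K$, and set $y_{t+1}=z_t-\eta_tg_t$.

To see that $\pi_t$ exists, consider
$$\Psi(\pi,\pi')=\langle y_t-z(\pi),z(\pi')-z(\pi)\rangle+\eta_tA(\pi,\pi')$$
on the weakly compact convex set of probability measures on $\Theta$. It is continuous, affine in $\pi'$, and zero on the diagonal. Ky Fan's inequality [9] states that such a function admits $\pi$ with $\Psi(\pi,\cdot)\le0$. The solution set has closed graph in $y_t$, so $\pi_t$ can be selected measurably.

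**Lemma 10.** *There is a constant $C_1$, depending only on the model, $q$ and $G$, with the following property. If the model fits at $\theta_\star$, then the base algorithm has $\mathsf R_T\le C_1r_q(T)$. Moreover, for each $t\le T$, the average $\bar x_t$ of its first $t$ decisions satisfies*
$$\|\bar x_t-x_\star\|^q\le C_1t^{\alpha-1}\ln T$$
*with probability at least $1-T^{-2}$.*

*Proof.* Write $z_\star=z(\theta_\star)$, $b_s=\|y_s-z_\star\|^2$ and $e_s=e(\pi_s)$. By (10),
$$b_s\ge\|z_s-z_\star\|^2+2\eta_sA(\pi_s,\theta_\star).$$
Expanding $b_{s+1}$ now gives
$$\langle g_s,z_s-z_\star\rangle+A(\pi_s,\theta_\star)\le\frac{b_s-b_{s+1}}{2\eta_s}+\frac{\eta_sG^2}2 .$$
We sum over $s$, using $b_{s+1}/2\le e_s^2+\eta_s^2G^2$ and $\eta_{s+1}^{-1}-\eta_s^{-1}\le cs^{-\alpha}/4$. Together with (9), this yields
$$\sum_{s\le t}\Big(\tfrac12\Delta(x_s)+ce_s^q\Big)\le C\sum_{s\le t}s^{\alpha-1}+\frac c4\sum_{s\le t}s^{-\alpha}e_s^2+Z_t. \tag{11}$$
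Here $C$ depends only on the model, $q$ and $G$, and $Z_t=\sum_{s\le t}\langle\nabla f^\circ(x_s)-g_s,z_s-z_\star\rangle$ is a martingale.

For every $e\ge0$,
$$s^{-\alpha}e^2\le e^q+s^{\alpha-1}. \tag{12}$$
This is clear if $q=2$ or $e^{q-2}\ge s^{-\alpha}$. Otherwise $e^2\le s^{-1/(q-1)}=s^{2\alpha-1}$, which also gives (12). Taking expectations in (11) and using (12) proves the regret bound.

Conditionally on the past, the $s$-th increment of $Z$ lies in an interval of length $2Ge_s$. By Hoeffding's lemma, $\exp(\nu Z_t-\frac12\nu^2G^2\sum_{s\le t}e_s^2)$ has expectation at most one. Take $\nu=ct^{-\alpha}/(2G^2)$. With probability at least $1-T^{-2}$,
$$Z_t\le\frac c4\sum_{s\le t}s^{-\alpha}e_s^2+\frac{4G^2}{c}\,t^\alpha\ln T .$$
On this event, (11) and (12) give $\sum_{s\le t}e_s^q\le C_1t^\alpha\ln T$. Jensen's inequality finishes the proof. ∎

### 4.2 Matching upper bound for countably curved sets

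**Theorem 11.** *Let $q\ge2$. If $K$ is countably $q$-curved, then $r_q$ is attainable on $K$.*

With Corollary 7, this proves Theorem 1. By (1), it also shows that the bodies in Theorem 8 have optimal rate exactly $T^{\alpha_q}$.

*Proof.* **The models.** Cover $\mathcal N$ by countably many nonempty compact $q$-curved sets. For each such set, with its constant $\kappa$, and each $\lambda\in\{1,\frac12,\frac13,\dots\}$, let $\Theta$ consist of the rescaled pairs $(x,\lambda n)$. Put
$$z(\theta)=x,\qquad A(\theta',\theta)=\tfrac14\langle\mu+\mu',x-x'\rangle,\qquad c=\lambda\kappa/4 .$$
Enumerate these models. Call $(x,\mu)\in\Theta$ a *certificate* if
$$\langle\nabla f^\circ(x)-\mu,u-x\rangle\ge0\qquad\text{for all }u\in K. \tag{13}$$
Some model contains a certificate. Indeed, take an optimum with nonzero gradient, let $n$ be the direction of that gradient, and take $\lambda$ at most its norm.

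Let $\theta_\star=(x_\star,\mu_\star)$ be any certificate. Convexity gives $f^\circ(u)-f^\circ(x_\star)\ge\langle\mu_\star,u-x_\star\rangle\ge0$ on $K$. So $x_\star$ is optimal, and
$$\langle\nabla f^\circ(u),u-x_\star\rangle\ge\tfrac12\Delta(u)+\tfrac12\langle\mu_\star,u-x_\star\rangle .$$
For every $\theta'\in\Theta$ we also have
$$\tfrac12\langle\mu_\star,x'-x_\star\rangle+A(\theta',\theta_\star)=\tfrac14\langle\mu_\star-\mu',x'-x_\star\rangle\ge c\|x'-x_\star\|^q .$$
Take $u=x(\pi)$, average over $\theta'\sim\pi$, and apply Jensen's inequality. This gives (9), so a model fits at each of its certificates.

**The algorithm.** Fix a dense sequence $u_1,u_2,\dots$ in $K$. Run the base algorithm on the first model, interrupting it for tests $j=1,2,\dots$.

Test $j$ takes place after $t_j$ base steps, where $t_j$ is the least $t\ge1$ with $C_1t^{\alpha-1}\ln T\le j^{-6q}$. Let $\bar x=\bar x_{t_j}$. For each $i\le j$, play
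$$w_i=\bar x+j^{-5}(u_i-\bar x)\in K$$
for $\lceil C_2j^2\ln T\rceil$ rounds, and let $\hat g_i$ be the average observed gradient. By Hoeffding's inequality, we can choose $C_2=C_2(d,G)$ so that $\|\hat g_i-\nabla f^\circ(w_i)\|\le1/j$ with probability at least $1-T^{-2}$. Call such an estimate *accurate*.

The test is passed if some $(x,\mu)\in\Theta$ satisfies
$$\|x-\bar x\|\le1/j,\qquad \langle\hat g_i-\mu,u_i-\bar x\rangle\ge-(D+G+1)/j\quad\text{for all }i\le j. \tag{14}$$
After a pass, resume the base algorithm. After a failure, start afresh with the next model. Stop after $T$ rounds in total.

Let $k_\star$ be the first model with a certificate, and fix one such certificate $(x_\star,\mu_\star)$. The index $k_\star$ does not depend on $T$. Let $\mathcal E$ be the event that all completed estimates are accurate and that $\|\bar x-x_\star\|\le j^{-6}$ at each test $j$ of model $k_\star$. By Lemma 10 and a union bound, $\Pr(\mathcal E^c)\le2/T$. Thus $\mathcal E^c$ contributes at most $2GD$ to the regret.

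**Earlier models are rejected quickly.** Consider a model with no certificate. We claim that some test $j_0$ fails for every $\bar x\in K$ and all accurate estimates.

Otherwise, each $j$ has a passing configuration, with a center $\bar x^j$ and a witness $(x^j,\mu^j)$. Along a subsequence, the witnesses converge to some $(x,\mu)\in\Theta$. Then $\bar x^j\to x$. By continuity of $\nabla f^\circ$, for each fixed $i$ the estimates $\hat g_i$ converge to $\nabla f^\circ(x)$. Passing to the limit in (14) gives (13) for every $u_i$, and hence for every $u\in K$. This is a contradiction.

The index $j_0$ does not depend on $T$. On $\mathcal E$, each of the $k_\star-1$ earlier models therefore uses
$$t_{j_0}+O(\ln T)=O\big((\ln T)^{1/(1-\alpha)}\big)=O(r_q(T))$$
rounds.

**Model $k_\star$ is retained.** Monotonicity of $\nabla f^\circ$ and (13) give
$$\langle\nabla f^\circ(w_i)-\mu_\star,w_i-x_\star\rangle\ge0 .$$
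Here $w_i-x_\star=j^{-5}(u_i-\bar x)+(\bar x-x_\star)$ and $\|\mu_\star\|\le1$. On $\mathcal E$, it follows that
$$\langle\nabla f^\circ(w_i)-\mu_\star,u_i-\bar x\rangle\ge-(G+1)/j .$$
So $(x_\star,\mu_\star)$ satisfies (14), and no test is failed.

On $\mathcal E$, each round of test $j$ costs at most $G(D+1)j^{-5}$. The test lasts $O(j^3\ln T)$ rounds, so all tests together cost $\sum_jO(j^{-2}\ln T)=O(\ln T)$.

Finally, the base steps use fresh i.i.d. losses, so they form an initial segment of an uninterrupted run. Since $\Delta\ge0$, Lemma 10 bounds their expected cost by $C_1r_q(T)$. ∎

### 4.3 Logarithmic regret on tame sets

The body in Theorem 8(i) with $q=4$ is extremal among tame sets.

**Theorem 12.** *Let $K$ be tame and strictly convex. Suppose that one of the following holds:*

*(a) $K=\{\varphi\le1\}$ for a convex $\varphi$ with Lipschitz gradient on $\mathbb R^d$ and $\min\varphi<1$;*

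*(b) $K$ is $q$-uniformly convex for some $q<4$;*

*(c) $d\le3$.*

*Then $K$ is countably $2$-curved, and hence $\ln T$ is attainable.*

The proof is in Appendix C. Case (a) covers $\ell_p$ and Schatten balls for $p\ge2$, with $\varphi$ the squared norm, and case (b) covers $1<p\le2$ [3].

**Remark 1.** The constants cannot be uniform over instances. On the $\ell_p$-ball with $p>2$, take linear losses with means $(L,\pm\varepsilon,0,\dots,0)$. Then $\min_K(\Delta^++\Delta^-)\asymp\varepsilon^{p/(p-1)}$. With $\varepsilon\asymp T^{-1/2}$, inequality (4) gives regret $\Omega(T^{\alpha_p})$ at one of the two. These instances change with $T$, and Theorem 12 shows that they must.

Our last result shows that the hard instances in Theorem 8(i) also need nonsmooth losses.

**Theorem 13.** *Let $K$ be tame and strictly convex, and fix $\beta>0$. One algorithm has $\mathsf R_T=O(\ln T)$ at every instance for which $\nabla f^\circ$ is $\beta$-Lipschitz on $\mathbb R^d$. This includes all linear instances.*

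*Proof.* Let $\tau=1/(8\beta)$. For each compact set $Q$ in (2), let $H$ be a Lipschitz constant of $X$ on $Q$. Use the model
$$\Theta=\{(X(\mu),\mu):\mu\in Q\},\qquad z(\theta)=x-2\tau\mu,\qquad A(\theta',\theta)=\tau(\|\mu'\|^2-\|\mu\|^2),$$
with $c=\tau/(2(H+2\tau)^2)$.

Now call $(x_\star,\mu_\star)\in\Theta$ a certificate if $\mu_\star=\nabla f^\circ(x_\star)$. Its first component is then optimal. By strict convexity, some model contains a certificate.

At a certificate, put $g=\nabla f^\circ(x(\pi))$. The left side of (9) equals
$$\langle g,x(\pi)-x_\star\rangle+\tau\,\mathbb E_\pi\big[\|\mu'-g\|^2-\|\mu_\star-g\|^2\big].$$
This is at least
$$\Delta(x(\pi))+\frac\tau2\,\mathbb E_\pi\|\mu'-\mu_\star\|^2-2\tau\|g-\mu_\star\|^2 .$$
Smoothness gives $\|g-\mu_\star\|^2\le2\beta B_{f^\circ}(x(\pi),x_\star)\le2\beta\Delta(x(\pi))$. Also $e(\pi)^2\le(H+2\tau)^2\,\mathbb E_\pi\|\mu'-\mu_\star\|^2$. So (9) holds with $q=2$.

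Run the algorithm of Theorem 11 with $q=2$, replacing the second condition in (14) by
$$\|\hat g_1-\mu\|\le(1+\beta(D+1))/j .$$
On $\mathcal E$, the certificate of model $k_\star$ passes, because $\|w_1-x_\star\|\le(D+1)/j$. In any model, a limit of passing witnesses satisfies $\mu=\nabla f^\circ(x)$, so models with no certificate are rejected as before. The remaining estimates are unchanged. ∎

## 5 Conclusion

We characterized the convex bodies on which each polynomial regret rate is attainable at every stochastic instance. The exponent of [17] is optimal on some uniformly convex bodies, including semialgebraic ones, while on $\ell_p$-balls the rate drops to $\ln T$.

Our lower bounds hold along a subsequence of horizons. Our upper bounds have instance-dependent constants, and we claim neither computational efficiency nor the robustness to corruption shown in [17]. The largest exponent of a strictly convex semialgebraic body in a given dimension $d\ge4$ remains open.

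## Appendix A Additional related work

**Rates at a fixed distribution.** Definition 3 follows the viewpoint of individual lower bounds [2] and universal learning [7]. Hinder and Jiang [10] study fixed-instance rates in optimization. For stochastic Lipschitz convex problems they give an $o(n^{-1/2})$ method and a matching lower bound. Our question is how the exponent depends on the feasible set. The gain from guessing a piece is a form of Hodges' superefficiency [15], and testing countable unions of closed hypotheses appears in [8].

**Techniques.** Offsetting squared distances against a curvature lower bound comes from [17]. Rates under growth conditions go back at least to [12]. Step (10) is a resolvent step of the kind used for equilibrium problems [5]. The supporting hyperplanes of the moment curve are classical [13]. Bolte, Daniilidis and Lewis [6] use stratification to obtain second-order optimality conditions for generic linear objectives on semialgebraic bodies, whereas Theorem 12 has to cover every normal direction.

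## Appendix B Proof of Proposition 9

Choose $R$ with $K\subset\{\|x\|<R\}$, and let $\Omega=\{b:R<\|b\|<R+1\}$. Use (3) with $h(x)=\frac\lambda2\|x\|^2$ and $a=-\lambda b$ for $b\in\Omega$. For small $\lambda>0$, these are instances. The optimum is the projection $\Pi(b)$ of $b$ onto $K$, and $\Delta_b(x)\ge\frac\lambda2\|x-\Pi(b)\|^2$.

The map $\Pi$ is Lipschitz and nonconstant on the connected open set $\Omega$. So for some coordinate vector $v$, the derivative $\partial_v\Pi$ exists and is nonzero on a set of positive measure. Suppose that $r$ is attainable. Then there are $m$ and a measurable subset $S$ of this set, of positive measure, on which $\mathsf R_T\le m\,r(T)$ for all $T$.

Let $\varepsilon_t=1/(2\Lambda\lambda\sqrt t)$. Apply (4) to $b$ and $b+\varepsilon_tv$, and integrate over $S_t=S\cap(S-\varepsilon_tv)$:
$$2\int_S\mathbb E_b\Delta_b(x_t)\,db\ge\frac\lambda8\int_{S_t}\|\Pi(b+\varepsilon_tv)-\Pi(b)\|^2\,db .$$
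The measure of $S\setminus S_t$ tends to zero. By dominated convergence, the last integral divided by $\varepsilon_t^2$ tends to $\int_S\|\partial_v\Pi\|^2>0$. This integral does not depend on $T$. Summing over $t\le T$ gives $r(T)=\Omega(\ln T)$. ∎

## Appendix C Proof of Theorem 12

**Case (a).** On the boundary of $K$, we have $n=-\nabla\varphi(x)/\|\nabla\varphi(x)\|$, and $\|\nabla\varphi\|$ is bounded above and away from zero. By smoothness of $\varphi$, there are $c,c'>0$ with
$$J(\theta,\theta')\ge\frac{B_\varphi(x',x)}{\|\nabla\varphi(x)\|}\ge c\|\nabla\varphi(x')-\nabla\varphi(x)\|^2\ge c'\|n-n'\|^2 .$$
Strict convexity gives $x=X(n)$. So for each set $Q$ in (2), the pairs $(x,n)\in\mathcal N$ with $n\in Q$ form a $2$-curved set.

**A common reduction.** Let $V$ be a subset of the boundary. Call $x\in V$ *regular for $V$* if, for each $n$ with $(x,n)\in\mathcal N$, there is an integer $m$ such that
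$$\langle n,y-x\rangle\ge\|y-x\|^2/m\qquad\text{for all }y\in V\text{ with }\|y-x\|\le1/m .$$
It suffices to cover the boundary by finitely many sets $V$, each consisting of points regular for $V$. Indeed, fix $V$, $m$ and a ball of diameter $1/m$. The pairs $(x,n)$ that satisfy the inequality, with $x$ in $V$ and in that ball, form a $2$-curved set. Countably many such sets cover $\mathcal N$.

Decompose the boundary into $C^4$ cells. The irregular points of a cell $V$ form a tame set, since $m$ may equally range over the positive reals.

Suppose that $x$ is irregular for $V$, with witness $n$. In a chart, the Hessian of $\langle n,\cdot\rangle|_V$ at its minimizer $x$ must be singular. Let $\gamma$ be the image of a line in a null direction, with $\gamma(0)=x$ and $\gamma'(0)\ne0$. The function $\langle n,\gamma(s)-x\rangle$ is nonnegative and its first two derivatives vanish at zero, so its third does too. Thus
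$$n\perp\gamma'(0),\gamma''(0),\gamma'''(0),\qquad \langle n,\gamma(s)-x\rangle=O(s^4). \tag{15}$$

**Case (b).** For $q<4$, (15) contradicts (1). So all points of all cells are regular.

**Case (c).** First let $V$ be a two-dimensional cell in $\mathbb R^3$. The inward normal of $K$ along $V$ is unique and continuous, so it is a $C^1$ Gauss map of $V$. This map is injective by strict convexity, and irregular points are critical points of it.

If the irregular points contained a relatively open set, the Gauss map would have constant rank below two on a smaller open set. The constant rank theorem would then contradict injectivity. So the irregular points have dimension at most one. Remove them from $V$, and decompose them into $C^4$ cells.

Now let $V$ be any one-dimensional cell, old or new. Suppose its irregular points contain an arc. By strict convexity the arc is not straight, so $\gamma'$ and $\gamma''$ are linearly independent on a subarc.

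For $d=2$, this contradicts (15). For $d=3$, (15) shows that the torsion vanishes on the subarc and that its osculating planes support $K$. The subarc then lies in a single supporting plane, which contradicts strict convexity.

Each one-dimensional cell therefore has finitely many irregular points. Remove them and treat each as a singleton, for which regularity is trivial. This gives the required cover, and Theorem 11 gives the regret bound. ∎
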